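# The Best Weibull Shape of an Adaptive Optimizer under Generic Quadratic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate minimum in $\mathbb R^d$, random search has Weibull shape parameter $d/2$. We determine how far adaptation can lower this value when the objective is a known $C^2$ function plus an unknown quadratic, with a unique, well separated, nondegenerate minimum. The optimizer may be randomized. It may use $n<(d+1)(d+2)/2$ exact function values and any bounded number of comparisons, and its first evaluation point must have a finite second moment. For almost every quadratic, the shape is at least $(d-k)/2$, where $k$ is the largest integer with $(k+1)(k+2)/2\le\max(n,1)$. Minimization on a random $k$-dimensional affine subspace attains this value. The same holds for arbitrary linear measurements, with $n+1$ in place of $n$. For completely unknown objectives with a locally Lipschitz Hessian, we determine the best tail index that can be guaranteed to within $\sqrt k$.

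**Keywords:** stochastic optimizer, Weibull distribution, tail index, oracle complexity, random subspaces, evolution strategies

**AMS Subject Classification:** 60G70, 65K05, 68Q25, 90C56

## 1. Introduction

A run of a stochastic optimizer on an objective $g:\mathbb R^d\to\mathbb R$ returns a point $\hat X$, and its outcome is $Y=g(\hat X)$. The best outcome $M_m$ of $m$ independent runs is governed by the left tail
$$F(u)=P\{Y-g_{\min}\le u\}.$$
For suitable $a_m$, the variable $(M_m-g_{\min})/a_m$ has the Weibull limit distribution $1-\exp(-x^\beta)$, $x>0$, if and only if $F$ varies regularly at $0$ with index $\beta>0$ (see Leadbetter *et al.*, 1983). The error of the best run is then $m^{-1/\beta+o(1)}$, so a small shape parameter $\beta$ is desirable. An arbitrary optimizer need not have a limit law. We therefore use the *tail index*
$$\beta(g)=\liminf_{u\downarrow0}\frac{\log F(u)}{\log u}\in[0,\infty],$$
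which equals the shape parameter whenever this Weibull limit exists.

Hüsler *et al.* (2003) proposed the shape parameter as a measure of the performance of an optimizer (their $\alpha$ is our $-\beta$). They showed that random search has $\beta=d/2$ at a nondegenerate minimum; see also de Haan (1981) and Zhigljavsky and Žilinskas (2008). For two evolution strategies they estimated smaller values, and they expected the shape to depend on the number of steps. They had no analytical results for optimizers with dependent steps. Their work raises a basic question: how small can any optimizer make the shape with a given number of function values?

We use the following model. An *optimizer with $n$ values* draws a random seed and then proceeds in steps. In each step it evaluates $g$ exactly at a point, or asks a yes/no question about $g$, or stops and returns $\hat X$. A typical question is whether $g(x)<g(x')$, but any measurable question is allowed. The steps are Borel functions of the seed and the earlier answers. For every sequence of answers, true or not, there are at most $n$ evaluations and at most $b$ questions, where $b$ is finite but arbitrary. The point $\hat X$ need not have been evaluated. Unless stated otherwise we impose a *moment condition*: for each fixed string of answers to the questions, the first evaluation point has a finite second moment. Deterministic, bounded and Gaussian starting points satisfy it.

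We call $g\in C^2(\mathbb R^d)$ *regular* if it has a unique global minimum point $x_g$, the Hessian $H$ at $x_g$ is positive definite, and $\inf_{|x-x_g|\ge r}g(x)>g_{\min}$ for all $r>0$. We consider objectives $g=g_0+q$, where $g_0\in C^2$ is arbitrary and may be known to the optimizer, and $q$ is an unknown polynomial of degree at most two. Put
$$k(n)=\max\{k\ge0:\ (k+1)(k+2)/2\le\max(n,1)\}.$$

Our main result is that, for $n<(d+1)(d+2)/2$, the best shape for the regular members of such a family is
$$\frac{d-k(n)}2. \tag{1}$$
One optimizer attains (1) for all regular members, and no optimizer has a smaller tail index outside a Lebesgue null set of polynomials $q$. Some exceptional set is unavoidable, since an optimizer that always returns the origin is perfect whenever $x_g=0$. This notion of genericity is in the spirit of Hunt *et al.* (1992).

*Table 1.* The best shape (1), for $n<(d+1)(d+2)/2$.

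| $n$ | 0–2 | 3–5 | 6–9 | 10–14 | 15–20 |
|---|---|---|---|---|---|
| shape | $d/2$ | $(d-1)/2$ | $(d-2)/2$ | $(d-3)/2$ | $(d-4)/2$ |

The optimizer that attains (1) minimizes on a random affine subspace. This is a known device: Cartis *et al.* (2021) give a lower bound of order $\delta^{d-k}$ for the probability that a random $k$-dimensional subspace passes within $\delta$ of the optimum. The new statement is that no adaptive use of the same number of values gives a better exponent.

The closest lower bounds come from oracle complexity. Rabin (1972) showed that of the order of $d^2$ scalar products are needed to solve a linear system. Yao (1975) showed that of the order of $d^2$ values are needed to minimize a quadratic exactly by a deterministic method. Dorn *et al.* (2026) found the randomized complexity of approximate quadratic minimization from values, up to constant factors, at success probability $2/3$. Related results are due to Braverman *et al.* (2020) for gradients, and to Kerger (2026) and Zhang *et al.* (2026) for nonsmooth convex objectives. These results say when success is unlikely. The shape parameter depends on the exact rate at which the success probability vanishes with the tolerance, and hence on rare runs in which some answers are exceptionally favorable. To our knowledge this rate has not been determined before.

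Section 2 analyzes random search using subspaces, first for the families $g_0+q$ and then for unknown smooth objectives. Section 3 proves the bound for arbitrary optimizers. Section 4 discusses evolution strategies.

## 2. Random Search Using Subspaces

Write $x=(s,t)\in\mathbb R^j\times\mathbb R^{d-j}$ and $x_g=(s^*,t^*)$. Let $H_{11}$ be the block of $H$ belonging to $s$, with $\det H_{11}=1$ if $j=0$. A polynomial of degree at most two on $\mathbb R^j$ is determined by its values on
$$\Pi_j=\{0\}\cup\{\pm e_a\}\cup\{e_a+e_{a'}:a<a'\},$$
where the $e_a$ are the coordinate vectors. This set has $(j+1)(j+2)/2$ points.

### 2.1. Behavior When the Unknown Part Is Quadratic

Take $j=k=k(n)<d$. Draw $T\in\mathbb R^{d-k}$ from a positive continuous density $\varphi$ with a finite second moment. Evaluate $g=g_0+q$ on $\Pi_k\times\{T\}$. Since $g_0$ is known, this determines $g(\cdot,T)$. Return a measurably chosen minimum point of $g$ on $\mathbb R^k\times\{T\}$, or $(0,T)$ if there is none. For $k=0$ no evaluation is needed.

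**THEOREM 1** *If $g=g_0+q$ is regular, this optimizer satisfies $F(u)\sim\kappa u^{(d-k)/2}$ as $u\downarrow0$, where*
$$\kappa=\varphi(t^*)\,c_{d-k}\,2^{(d-k)/2}\Big(\frac{\det H_{11}}{\det H}\Big)^{1/2}$$
*and $c_r$ is the volume of the unit ball in $\mathbb R^r$. Hence, for $x>0$ and $m\to\infty$,*
$$P\{(\kappa m)^{2/(d-k)}(M_m-g_{\min})\le x\}\to1-\exp(-x^{(d-k)/2}).$$

**Proof:** For small $u$ the set $A_u=\{g\le g_{\min}+u\}$ is compact. So $Y\le g_{\min}+u$ if and only if $T$ lies in the projection of $A_u$ on the $t$-space. By Taylor's formula, $A_u-x_g$ lies between two ellipsoids of the form $\{z:z^THz\le2u(1+o(1))\}$. The projection of $\{z^THz\le2u\}$ is $\{t^TH't\le2u\}$, where $H'$ is the Schur complement of $H_{11}$. Since $\det H'=\det H/\det H_{11}$, the first statement follows. The second follows from $P\{M_m>g_{\min}+u\}=(1-F(u))^m$. ∎

**EXAMPLE 1** For the Rosenbrock function $g(x,y)=(1-x)^2+100(y-x^2)^2$, take $s=y$ and $t=x$. Three values give $Y=(1-T)^2$, so $F(u)\sim2\varphi(1)\sqrt u$. The shape is $1/2$, compared with $1$ for random search.

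### 2.2. Behavior for Unknown Smooth Objectives

If the whole objective is unknown, we replace exact minimization by Newton steps with a frozen Hessian, as in Shamanskii (1967) and Brent (1973). Fix $1\le j\le d$ and $r\ge1$.

1. Draw $(s_0,T)$ from the standard normal distribution on $\mathbb R^d$. Independently draw $\zeta$ uniformly from $(0,1)$ and put $\eta=e^{-1/\zeta}$.
2. Interpolate $g(\cdot,T)$ on $s_0+\eta\Pi_j$ by a quadratic. Let $\hat H$ be its Hessian and $\gamma_0$ its gradient at $s_0$. If $\hat H$ is singular, return $(s_0,T)$.
3. For $0\le i<r$ put $s_{i+1}=s_i-\hat H^{-1}\gamma_i$. For $i\ge1$, $\gamma_i$ is the forward difference gradient of $g(\cdot,T)$ at $s_i$ with step $\eta$.
4. Return $(s_r,T)$.

**THEOREM 2** *This optimizer uses at most $(j+1)(j+2)/2+(r-1)(j+1)$ values. For every regular $g$ with a locally Lipschitz Hessian,*
$$\beta(g)\le\frac12\Big(d-j+\frac j{r+1}\Big).$$
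*In particular, if $1\le k=k(n)\le d$, then $n$ values suffice to obtain $\beta(g)\le(d-k)/2+\sqrt k$ for all such $g$.*

**Proof:** For small $\delta$ put $\omega=\delta^{1/(r+1)}$. The event
$$|T-t^*|\le\delta,\qquad|s_0-s^*|\le\omega,\qquad\eta\le\delta$$
has probability at least $c\,\delta^{d-j}\omega^j/\log(1/\delta)$. On this event $\hat H=H_{11}+O(\omega)$. As long as $s_i$ is near $s^*$, we also have
$$\gamma_i=H_{11}(s_i-s^*)+O(|s_i-s^*|^2+\delta),$$
and therefore
$$|s_{i+1}-s^*|=O\big(\omega|s_i-s^*|+|s_i-s^*|^2+\delta\big).$$
Induction gives $|s_i-s^*|=O(\omega^{i+1})$ for $i\le r$. Thus $Y-g_{\min}=O(\delta^2)$ on the event, which proves the bound.

For the last statement take $r=\lceil\sqrt k\rceil$ and $j=k+1-r$. The number of values is at most $(k+1)(k+2)/2$, and $r-1+j/(r+1)\le2\sqrt k$. ∎

## 3. Analytical Results for Arbitrary Optimizers

We now show that the exponent in Theorem 1 is optimal.

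**THEOREM 3** *Let $g_0\in C^2(\mathbb R^d)$, and fix an optimizer, which may depend on $g_0$, of one of the following two kinds.*

*(i) It uses $n<(d+1)(d+2)/2$ values and a bounded number of questions, and it satisfies the moment condition. Put $k=k(n)$.*

*(ii) It uses $n<d(d+3)/2$ adaptively chosen linear functionals of $q$ and a bounded number of questions. No moment condition is imposed. Put $k=k(n+1)$.*

*Then for Lebesgue almost every polynomial $q$ of degree at most two such that $g=g_0+q$ is regular,*
$$F(u)=O\big(u^{(d-k)/2}(\log(1/u))^{n+2}\big)\qquad(u\downarrow0).$$
*In particular $\beta(g)\ge(d-k)/2$.*

Case (ii) covers values and partial derivatives of $g$ at arbitrary points, each number counting as one measurement. It is also sharp, because the optimizer of Theorem 1 needs only the $k(k+3)/2$ differences of its values. In both cases, a union bound shows that with probability tending to one
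$$M_m-g_{\min}>\big(m(\log m)^{n+3}\big)^{-2/(d-k)}.$$

The idea of the proof is as follows. Suppose the measurements nearly determine the derivative of $q$ in a direction $v$ at two possible minimum points $x$ and $x'$. Then they nearly determine the mixed second derivative in the directions $v$ and $x'-x$. Few measurements can determine only few second derivatives. We deduce that either all known directions $v$ are close to one subspace $U$, or the possible minimum points are close to a $k$-dimensional set. This alternative is applied at each scale, at the step where the first possibility gives way to the second.

We begin with the linear algebra. Fix $0\le k<d$ and put $\theta=1/100$. Let $\mathcal S$ be the space of symmetric $d\times d$ matrices with the Frobenius norm, and put $v\odot w=(vw^T+wv^T)/2$. Then $|v\odot w|\le|v||w|$, and $w\mapsto v\odot w$ is injective if $v\ne0$. Call a subspace $\mathcal L\subset\mathcal S$ *small* if $\dim\mathcal L<(k+1)(k+2)/2$.

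**LEMMA 1** *For every small $\mathcal L$ there is a subspace $U\subset\mathbb R^d$ with $\dim U\le k$ such that*
$$\dim\big(U+\{w:v\odot w\in\mathcal L\}\big)\le k\qquad\text{for all }v\notin U.$$

**Proof:** For a subspace $U$, let $P$ be the orthogonal projection on $U^\perp$ and put $\mathcal L_U=\{PMP:M\in\mathcal L\}$. Choose $U$ of the largest dimension $j\le k+1$ such that
$$\dim\mathcal L_U<(k+1-j)(k+2-j)/2.$$
The zero subspace qualifies, and $j=k+1$ is impossible.

Let $v\notin U$ and $W=\{w:v\odot w\in\mathcal L\}$, and suppose that $\dim(U+W)\ge k+1$. Then the matrices $Pv\odot Pw$, $w\in W$, form a subspace of $\mathcal L_U$ of dimension at least $k+1-j$. Let $U'=U+\mathbb Rv$, with corresponding projection $P'$. The map $M\mapsto P'MP'$ sends $\mathcal L_U$ onto $\mathcal L_{U'}$ and annihilates these matrices. Hence $\dim\mathcal L_{U'}<(k-j)(k+1-j)/2$, contradicting the choice of $U$. ∎

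We need a version that is stable under perturbations. Put
$$\Sigma_U=\{v:|v|=1,\ \operatorname{dist}(v,U)\ge\theta\}.$$

**LEMMA 2** *There are a constant $\Lambda=\Lambda(d,k)\ge1$ and a finite cover of the set of small subspaces by open sets $\mathcal G$ with the following properties. To each $\mathcal G$ belong a subspace $U$ with $\dim U\le k$ and a finite cover of $\Sigma_U$ by relatively open sets $\mathcal V$. To each of these $\mathcal V$ belongs a $k$-dimensional subspace $E\supset U$ such that*
$$\operatorname{dist}(w,E)\le\theta|w|+\Lambda\operatorname{dist}(v\odot w,\mathcal L)\qquad(\mathcal L\in\mathcal G,\ v\in\mathcal V,\ w\in\mathbb R^d).\tag2$$

**Proof:** Let $\Delta(\mathcal L,\mathcal L_0)$ be the operator norm of the difference of the orthogonal projections on $\mathcal L$ and $\mathcal L_0$. In this metric the small subspaces form a compact set.

Fix a small $\mathcal L_0$ and take $U$ from Lemma 1. For $v_0\in\Sigma_U$ choose a $k$-dimensional $E$ containing $U$ and $\{w:v_0\odot w\in\mathcal L_0\}$. Since $E$ contains the kernel of the linear map $w\mapsto v_0\odot w\bmod\mathcal L_0$, there is $\lambda\ge1$ such that, for all unit vectors $v$ and all $\mathcal L$,
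$$\operatorname{dist}(w,E)\le\lambda\operatorname{dist}(v_0\odot w,\mathcal L_0)\le\lambda\operatorname{dist}(v\odot w,\mathcal L)+\lambda\big(|v-v_0|+\Delta(\mathcal L,\mathcal L_0)\big)|w|.$$
Finitely many of the sets $\mathcal V=\{v\in\Sigma_U:|v-v_0|<\theta/(2\lambda)\}$ cover $\Sigma_U$. Let $\bar\lambda$ be the largest of their constants and put $\mathcal G=\{\mathcal L:\Delta(\mathcal L,\mathcal L_0)<\theta/(2\bar\lambda)\}$. Finitely many such $\mathcal G$ cover the small subspaces. Take $\Lambda$ to be the largest of their constants $\bar\lambda$. ∎

Next we set up a local problem. Identify $q=(A,a)\in\mathcal Q=\mathcal S\times\mathbb R^d$ with the polynomial $\frac12x^TAx+a^Tx$. Give $\mathcal Q$ the product inner product, so that a linear measurement has the form $\langle\ell,q\rangle$ with $\ell\in\mathcal Q$. Define linear maps $D_x:\mathbb R^d\to\mathcal Q$ and $R_x:\mathcal Q\to\mathcal S$ by
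$$D_xv=(v\odot x,\,v),\qquad R_x(M,v)=M-v\odot x.$$
Then
$$\langle D_xv,q\rangle=v^T\nabla q(x),\qquad R_xD_{x'}v=v\odot(x'-x).\tag3$$
For $|x|\le1$ we have $|v|\le|D_xv|\le2|v|$ and $\|R_x\|\le2$, where $\|\cdot\|$ is the operator norm.

Let $h\in C^2$ satisfy $\nabla h(0)=0$ and $\nabla^2h(0)=I$. By continuity and the implicit function theorem, there are an open ball $B$ about $0$ of radius at most $1$ and $\varepsilon\in(0,1/2)$ with the following property. Whenever $|q|\le(n+2)\varepsilon$, we have $\|\nabla^2(h+q)-I\|\le\theta$ on $B$, and $h+q$ has a unique critical point $\xi(q)\in B$, depending continuously on $q$.

If $q$ and $q+p$ both satisfy this norm bound, then $\bar H(\xi(q+p)-\xi(q))=-\nabla p(\xi(q))$. Here $\bar H$ is the average Hessian of $h+q+p$ on the segment between the two critical points. Since $\|\bar H^{-1}-I\|\le2\theta$,
$$|\xi(q+p)-\xi(q)+\nabla p(\xi(q))|\le2\theta|\nabla p(\xi(q))|.\tag4$$

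**THEOREM 4** *In this local setting let $0\le k<d$ and $0\le n<(k+1)(k+4)/2$. There is $C=C(d,k,n,\varepsilon)$ with the following property. If a deterministic Borel procedure computes $\hat x(q)$ from $n$ adaptive linear measurements of $q\in\mathcal Q$, then for $\delta=2^{-\nu}$, $\nu=1,2,\dots$,*
$$\operatorname{vol}\{q:|q|\le\varepsilon,\ |\hat x(q)-\xi(q)|\le\delta\}\le C\nu^n\delta^{d-k}.$$

**Proof:** Call the points of this set *successful*. We have $n<\dim\mathcal Q$. By Gram–Schmidt orthogonalization, and by replacing redundant measurements with new ones, we may assume that $\ell_1,\dots,\ell_n$ are orthonormal in every run. Put $y_i=\langle\ell_i,q\rangle$ and $L_i=\operatorname{span}(\ell_1,\dots,\ell_i)$, with $L_0=\{0\}$.

A *fiber of level $i$* is the set of all $q$ with given $y_1,\dots,y_i$. It is an affine space parallel to $L_i^\perp$. The space $L_i$ is constant on each fiber of level $i-1$. By repeated use of Fubini's theorem, the volume of a measurable set is the integral over $(y_1,\dots,y_i)$ of the volumes of its intersections with the fibers of level $i$.

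*Step 1. Scales and types.* For $0\le t\le2$ let $[t]$ be the largest of the numbers $1,\frac12,\frac14,\dots,\delta$ not exceeding $t$, and put $[t]=\delta$ if $t<\delta$. Then $t\le2[t]$, and $[t]\le t$ whenever $[t]>\delta$.

Let $q$ be successful and $x=\xi(q)$. Let $G_iv$ be the orthogonal projection of $D_xv$ on $L_i^\perp$. Let $\sigma$ be the $(k+1)$-th smallest of the $d$ singular values of $G_n$, counting zeros, and put $\rho=[\sigma]$. Thus $|G_nv|\le\sigma|v|\le2\rho|v|$ on some subspace $V\subset\mathbb R^d$ of dimension $k+1$.

We claim that there is a small subspace $\mathcal L$ with
$$\operatorname{dist}(R_x\ell,\mathcal L)\le8\rho|\ell|\qquad(\ell\in L_n).\tag5$$
If $\rho>1/4$, take $\mathcal L=\{0\}$. Otherwise put $\ell_v=D_xv-G_nv\in L_n$ for $v\in V$. Then $|\ell_v|\ge|v|/2$, so these vectors form a subspace $L'\subset L_n$ of dimension $k+1$. Since $R_xD_x=0$,
$$|R_x\ell_v|\le4\rho|v|\le8\rho|\ell_v|.$$
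Let $\mathcal L$ be the image under $R_x$ of the orthogonal complement of $L'$ in $L_n$. It satisfies (5), and $\dim\mathcal L\le n-k-1<(k+1)(k+2)/2$. This proves the claim.

Choose a set $\mathcal G$ from Lemma 2 that contains $\mathcal L$, with its subspace $U$. Define
$$t_i=\min_{v\in\Sigma_U}|G_iv|,\qquad\rho_i=\max([t_i],\rho)\quad(0\le i\le n),\qquad\rho_{n+1}=\delta.$$
The $t_i$ are nonincreasing and $t_0\ge1$. Also $t_n\le\sigma$, since $V$ contains a unit vector orthogonal to $U$. Hence
$$1=\rho_0\ge\rho_1\ge\dots\ge\rho_n=\rho\ge\rho_{n+1}=\delta.$$
For $1\le i\le n$ choose a member $\mathcal V_i$ of the cover of $\Sigma_U$ that contains a vector $v$ with $|G_iv|\le2\rho_i$. Let $E_i\supset U$ be its subspace.

We call $(\mathcal G,\mathcal V_1,\dots,\mathcal V_n,\rho_1,\dots,\rho_n)$ a *type* of $q$. There are at most $C\nu^n$ types. Fix one, and let $S$ be the set of successful points that admit it. It suffices to prove
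$$\operatorname{vol}S\le C\delta^{d-k}.\tag6$$
The set $S$ and the sets $\Omega_i$ below are projections of Borel sets, and so are Lebesgue measurable.

In the next two steps, fix $1\le i\le n+1$ and a fiber $\Phi$ of level $i-1$, and put $Z=\xi(S\cap\Phi)$.

*Step 2. The set $Z$ is thin.* For $i\le n$ and $E=E_i$ we show that
$$\operatorname{dist}(x'-x,E)\le\theta|x'-x|+20\Lambda\rho_i\qquad(x,x'\in Z).\tag7$$
Write $x=\xi(q)$ and $x'=\xi(q')$ with $q,q'\in S\cap\Phi$. These two points have the same space $L_i$. The type of $q'$ provides $v\in\mathcal V_i$ such that the projection $\ell$ of $D_{x'}v$ on $L_i$ satisfies $|D_{x'}v-\ell|\le2\rho_i$ and $|\ell|\le2$. The type of $q$ provides $\mathcal L\in\mathcal G$ satisfying (5). Since $\ell$ lies in the space $L_n$ of $q$, relations (3) and (5) give
$$\operatorname{dist}(v\odot(x'-x),\mathcal L)\le4\rho_i+16\rho\le20\rho_i.$$
Now (2) gives (7).

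For $i=n+1$ the output $\hat x$ is constant on $\Phi$, so $Z$ has diameter at most $2\delta$. In this case (7) holds for every subspace $E$.

*Step 3. The minimum point can be moved across $Z$.* Suppose that $\rho_{i-1}>\rho_i$, and let $x_0\in Z$. We construct a $k$-dimensional subspace $E$ satisfying (7) and a linear map $z\mapsto p_z$ from $E^\perp$ to $L_{i-1}^\perp$ such that
$$|p_z|\le|z|/\rho_{i-1},\qquad|\nabla p_z(x_0)-z|\le\theta|z|.\tag8$$

Let $G=G_{i-1}$ be formed for a point $q_0\in S\cap\Phi$ with $\xi(q_0)=x_0$. By (3), its adjoint on $L_{i-1}^\perp$ is $G^*p=\nabla p(x_0)$. Let $W$ be the span of the eigenvectors of $G^*G$ with eigenvalues less than $\rho_{i-1}^2$.

If $i\le n$, take $E=E_i$. From $\rho_{i-1}>\rho_i\ge\rho\ge\delta$ we get $\rho_{i-1}=[t_{i-1}]\le t_{i-1}$. Thus $W$ does not meet $\Sigma_U$, so every unit vector of $W$ is within $\theta$ of $U$. Since $E^\perp\subset U^\perp$, the projection of any $z\in E^\perp$ on $W$ has length at most $\theta|z|$.

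If $i=n+1$, then $\rho>\delta$ implies $\sigma\ge\rho=\rho_n$, so $\dim W\le k$. Take any $k$-dimensional $E\supset W$. The projection of $z\in E^\perp$ on $W$ is then zero.

In both cases let $z'$ be the projection of $z$ on $W^\perp$ and put $p_z=G(G^*G)^{-1}z'$, with the inverse taken on $W^\perp$. Then $\nabla p_z(x_0)=z'$ and $|p_z|\le|z'|/\rho_{i-1}$. This proves (8), which also shows that $z\mapsto p_z$ is injective.

*Step 4. Comparison of volumes.* Put $\varepsilon_i=(n+2-i)\varepsilon$ and $\Omega_0=\{|q|\le\varepsilon_0\}$. For $1\le i\le n+1$, let $\Omega_i$ consist of all $q$ with $|q|\le\varepsilon_i$ for which some $q'\in S$ lies in the same fiber of level $i-1$ and satisfies $|\xi(q)-\xi(q')|<\rho_i$. Then
$$S\subset\Omega_{n+1}\subset\dots\subset\Omega_1\subset\Omega_0.$$
We show that
$$\operatorname{vol}\Omega_i\le C(\rho_i/\rho_{i-1})^{d-k}\operatorname{vol}\Omega_{i-1}\qquad(1\le i\le n+1).\tag9$$
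Multiplying these inequalities gives (6).

If $\rho_i>\theta\rho_{i-1}$, then (9) follows from the inclusion. Otherwise we prove it on each fiber $\Phi$ of level $i-1$. If $Z$ is empty, so is $\Omega_i\cap\Phi$. If not, let $x_0$ range over a maximal subset of $Z$ with mutual distances at least $\theta\rho_{i-1}$, and put
$$K(x_0)=\{q\in\Omega_i\cap\Phi:|\xi(q)-x_0|\le2\theta\rho_{i-1}\},$$
$$K'(x_0)=\{q\in\Phi:|q|\le\varepsilon_{i-1},\ |\xi(q)-x_0|<\rho_{i-1}\}.$$
The sets $K(x_0)$ cover $\Omega_i\cap\Phi$. The sets $K'(x_0)$ lie in $\Omega_{i-1}\cap\Phi$, and each point belongs to at most $(1+2/\theta)^d$ of them. So it is enough to compare $K=K(x_0)$ with $K'=K'(x_0)$.

Take $E$ and $p_z$ from Step 3, and divide $\Phi$ into the parallel slices $q+\{p_z:z\in E^\perp\}$. Consider a slice through a point $q\in K$. By (8),
$$|\nabla p_z(\xi(q))-z|\le\theta|z|+2\theta\rho_{i-1}|p_z|\le3\theta|z|.$$
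Whenever $|q+p_z|\le\varepsilon_0$, inequality (4) shows that $w=\xi(q+p_z)-\xi(q)$ satisfies
$$|w+z|\le6\theta|z|.\tag{10}$$

Suppose that $q+p_z\in K$. Then $w$ is within $2\rho_i$ of a difference of two points of $Z$. Since $z\perp E$, inequalities (7) and (10) give
$$(1-6\theta)|z|\le\operatorname{dist}(w,E)\le\theta(1+6\theta)|z|+23\Lambda\rho_i.$$
Hence $|z|\le25\Lambda\rho_i$.

On the other hand, suppose that $|z|\le\varepsilon\rho_{i-1}$. Then $|q+p_z|\le\varepsilon_{i-1}$ by (8). By (10),
$$|\xi(q+p_z)-x_0|\le\big(2\theta+(1+6\theta)\varepsilon\big)\rho_{i-1}<\rho_{i-1},$$
so $q+p_z\in K'$.

On every slice, the volume of $K$ is therefore at most $(25\Lambda\rho_i/(\varepsilon\rho_{i-1}))^{d-k}$ times that of $K'$. Integrating over the slices, summing over $x_0$ and integrating over the fibers proves (9). ∎

**Proof of Theorem 3:** Let $(q_*,x_*)$ be a pair such that $x_*$ is a critical point of $h=g_0+q_*$ with positive definite Hessian. An affine change of variables preserves the polynomials of degree at most two, their null sets and the moment condition. So we may assume that $x_*=0$ and $\nabla^2h(0)=I$.

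Consider the objectives $h+q+c$ with $q\in\mathcal Q$, $|q|<\varepsilon$ and a constant $|c|<1$. We claim that, for $\delta=2^{-\nu}$,
$$\iint P_{q,c}\{|\hat X-\xi(q)|\le\delta\}\,dq\,dc\le C\,2^b\nu^n\delta^{d-k}.\tag{11}$$
Fix the seed and prescribe the answers to the questions by a string in $\{0,1\}^b$. This gives $2^b$ deterministic procedures without questions. For every objective, the true output is the output of one of them. It suffices to bound the success volume of each and average over the seed.

In case (ii) we have $n<(k+1)(k+4)/2$, so we fix $c$ and apply Theorem 4. The same works in case (i) if $n=0$.

In case (i) with $n\ge1$, we have $n-1<(k+1)(k+4)/2$. The first evaluation point $x_1$ is now fixed; put $x_1=0$ if no evaluation is made. The substitution $c'=c+q(x_1)$ preserves volume, and $|c'|\le2(1+|x_1|^2)$. The objective value at $x$ becomes
$$h(x)+c'+\big(q(x)-q(x_1)\big).$$
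For fixed $c'$, the first value is known and the others are at most $n-1$ linear measurements of $q$. We apply Theorem 4, integrate over $c'$, and average over the seed using the moment condition. This proves (11).

Multiply (11) by $2^{\nu(d-k)}\nu^{-n-2}$ and sum over $\nu$. The sum is finite, so the corresponding sum of integrands is finite almost everywhere. By monotonicity in $\delta$, for almost every $(q,c)$,
$$P_{q,c}\{|\hat X-\xi(q)|\le\delta\}=O\big(\delta^{d-k}(\log(1/\delta))^{n+2}\big)\qquad(\delta\downarrow0).$$

Each pair $(q_*,x_*)$ has an open neighborhood $\{q_*+q+c:|q|<\varepsilon,\ |c|<1\}\times B$ of the kind just used, and countably many of them cover all such pairs. We discard the union of their null sets. For a regular objective $g$, the pair formed by its polynomial and $x_g$ lies in one of these neighborhoods, and there $x_g=\xi(q)$ by uniqueness. Finally, regularity gives $|\hat X-x_g|\le C_g\sqrt u$ whenever $Y-g_{\min}\le u$ and $u$ is small. ∎

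We can now bound what is achievable when the whole objective is unknown. Let $\beta^*(n,d)$ be the infimum, over all optimizers with $n$ values, of the supremum of $\beta(g)$ over all regular $g$ with a locally Lipschitz Hessian.

**THEOREM 5** *For $n<(d+1)(d+2)/2$ and $k=k(n)$,*
$$\frac{d-k}2\le\beta^*(n,d)\le\frac{d-k}2+\sqrt k.$$
*In this range, $\beta^*(n,d)<d/2$ if and only if $n\ge3$. If $d\to\infty$ and $2n/d^2\to\tau\in[0,1)$, then*
$$\frac{\beta^*(n,d)}{d/2}\to1-\sqrt\tau.$$

**Proof:** The lower bound is Theorem 3 with $g_0=0$. The upper bound is Theorem 2 if $k\ge1$, and random search if $k=0$. For $n\le2$ the two bounds equal $d/2$. For $n\ge3$, Theorem 2 with $j=r=1$ gives $\beta^*\le d/2-1/4$. The limit follows from $k(n)=\sqrt{2n}+O(1)$. ∎

We do not know the exact value of $\beta^*(n,d)$ for $n\ge3$.

**EXAMPLE 2** Take $g_0=0$ in Theorem 3. For almost every strictly convex quadratic, an optimizer with fewer than $(d+1)(d+2)/2$ values returns the exact minimum point with probability zero. Interpolation succeeds with this many values. Thus the complexity whose order was found by Yao (1975) is exactly the number of coefficients.

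**EXAMPLE 3** Some logarithmic factor is needed in Theorem 3. Let $d=1$, $n=2$ and $g(x)=a(x-x_g)^2/2+c$ with $a>0$. For independent standard normal $X$ and $X'$, return
$$\hat X=X-X'\,\frac{g(X+1)-g(X-1)}2.$$
Then $\hat X-x_g=(X-x_g)(1-aX')$. The two factors are independent and have continuous densities that are positive at $0$. So $F(u)\ge c_0\sqrt u\log(1/u)$ for some $c_0>0$ and all small $u$.

**EXAMPLE 4** The moment condition cannot be omitted in case (i). Let $d=1$, $n=2$ and $g(x)=ax^2/2+a'x+c$ with $a>0$. Evaluate $g$ at $X$ and $X^2$, where $X=e^{1/\zeta}$ and $\zeta$ is uniform on $(0,1)$. Then
$$\hat a=\frac{2g(X^2)}{X^4}=a+O(X^{-2}),\qquad\hat a'=\frac{g(X)-\hat aX^2/2}X=a'+O(X^{-1}).$$
The output $-\hat a'/\hat a$ has error $O(1/X)$ for large $X$. Hence $F(u)\ge c_0/\log(1/u)$ and $\beta(g)=0$. By case (ii), the bound without the moment condition is at worst that for one additional value.

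## 4. Consequences for Evolution Strategies

The two evolution strategies studied by Hüsler *et al.* (2003) generate six offspring in each generation and select the best. One has a fixed step size and the other adapts it by mutation and selection. Both use the objective only through comparisons. A run of $J$ generations, including the final choice of the best point, is therefore an optimizer with $n=0$ and $b\le6J$.

By Theorem 3, both strategies have $\beta(g)\ge d/2$ for every fixed $J$ and almost every regular $g_0+q$. For $n=0$ it is even enough to translate the objective. This follows from the counting of comparison outcomes used by Teytaud and Gelly (2006). For a fixed seed there are at most $2^b$ possible outputs, so the translates $g(\cdot-a)$ of a regular $g$ satisfy
$$\int P_a\{|\hat X-x_g-a|\le\delta\}\,da\le2^bc_d\,\delta^d.$$
The summation following (11) gives a tail index of at least $d/2$ for almost every $a$.

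For the two-dimensional Rosenbrock function, Hüsler *et al.* estimated shapes between $0.2$ and $0.8$ from samples of 500 runs. Our results make no assertion about one particular objective and starting point. They do show that, when the optimum is in generic position, no value below $1$ can be the limiting shape at $g_{\min}$. This is consistent with the good performance that was observed. The last bound has no force until $\delta$ is of order $2^{-b/d}$, so a fit to a moderate sample need not reflect the limiting tail.

Theorem 3 also covers strategies that combine selection with line searches or surrogate models fitted to $n<(d+1)(d+2)/2$ exact values. In (11), each comparison can at most double the bound on the average probability of an accurate run, whereas the exponent depends only on the number of exact values. For generic objectives and $1\le k\le d$, lowering the shape from $d/2$ to $(d-k)/2$ requires $(k+1)(k+2)/2$ such values, which is the number needed to interpolate a quadratic in $k$ variables.
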